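# The Number of Bellman Backups Needed to Solve a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration needs about $H=1/(1-\gamma)$ Bellman backups to solve a discounted Markov decision process (MDP), and basis functions learned from the Bellman operator do no better in the worst case. This paper determines what is possible when backups may be taken at arbitrary vectors and each backup reports its greedy actions. With $A\ge3$ actions per state, $\tilde O(H^{1-2/(A+1)})$ backups suffice, with polylogarithmic dependence on the number of states and the accuracy. Conversely, every randomized algorithm needs $\tilde\Omega(H^{1-1/\lceil A/2\rceil})$ backups. The two exponents coincide for every odd $A$. Value iteration can therefore be accelerated polynomially for any fixed number of actions, and it is optimal up to logarithmic factors once $A$ reaches $\log H$. With sufficiently many states and actions, its worst-case error after any given number of backups is exactly optimal.

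## 1. Introduction

The approximate linear program (ALP) represents the value function of an MDP by a few basis functions (BFs), and its accuracy is limited by their span (de Farias and Van Roy 2003). BFs have been generated from Bellman residuals (Parr et al. 2007), from Krylov subspaces (Petrik 2007), and at random (Pakiman et al. 2025). Fathi and Lee (2026) append the Bellman backup of the current estimate as a new BF. They prove convergence and observe far fewer iterations than value iteration requires.

Each such BF costs one backup. The question behind this work is thus how many backups are needed to solve an MDP, and whether any use of them beats the factor $H=1/(1-\gamma)$ paid by value iteration.

One line of research accelerates value iteration under reversibility or spectral assumptions (Goyal and Grand-Clément 2023, Akian et al. 2022). The closest lower bounds are those of Goyal and Grand-Clément (2023) and Lee and Ryu (2023). They show that order $H$ backups are necessary under a *span condition*, which confines each iterate to the span of earlier iterates and backups. They do not cover algorithms that take backups at other vectors.

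Other guarantees depend polynomially on either the horizon or the number of states. The general bounds for policy iteration grow at least linearly in $H$ (Scherrer 2016). Fixed points of maximum-norm contractions can be found with a number of queries polynomial in the dimension and logarithmic in the accuracy (Chen et al. 2024). Algorithms that read the entire model are measured by running time, which is a different question (see Graur et al. 2026).

This paper treats the backup as a first-order oracle in the sense of Nemirovski and Yudin (1983), with no span condition and no structural assumption. On large state spaces, the answer is governed by the number of actions:

| Actions per state | Backups necessary and sufficient, up to logarithmic factors |
|---|---|
| $3$ | $H^{1/2}$ |
| $5$ | $H^{2/3}$ |
| any odd $A\ge3$ | $H^{1-2/(A+1)}$ |
| $A\ge\log_2H$ | $H$ |

For even $A$, the exponent lies between $1-2/A$ and $1-2/(A+1)$. I do not close that gap. To my knowledge, both bounds are new.

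The proofs borrow several tools: Cauchy vectors as probes of $L_1$ geometry (Indyk 2006), volume sampling (Deshpande et al. 2006), and the total-variance argument for MDPs (Azar et al. 2013). The lower bounds use support-constraint counting (Calafiore and Campi 2006) and the ideas of hidden paths and pointer chasing (Aldous 1983, Nisan and Wigderson 1993).

Section 2 defines the model. Section 3 gives the accelerated method, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

## 2. MDP Formulation

The MDP has $N$ states, $A$ actions per state, costs $c(s,a)\in[0,1]$, transition rows $p_{s,a}$, and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and
$$(\mathcal T_av)(s)=c(s,a)+\gamma\,p_{s,a}^\top v,\qquad \mathcal Tv=\min_a\mathcal T_av .$$
The optimal value function $V^*$ is the fixed point of $\mathcal T$. A vector is *$\epsilon$-optimal* if it is within $\epsilon$ of $V^*$ in the maximum norm, and a policy is $\epsilon$-optimal if its value function is.

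### 2.1. Backup Oracle

**Definition 1 (Backup).** A *backup* at $v\in\mathbb R^N$ returns, for every state $s$, the lowest-indexed action attaining $(\mathcal Tv)(s)$, with its cost and transition row. An algorithm knows $N$, $A$ and $\gamma$, and learns about the MDP only through backups. It may be adaptive and randomized.

A backup thus returns the value and a supergradient of each component of $\mathcal T$. Equivalently, it returns the most violated (or tightest) constraint of the exact linear program at each state. Value iteration, policy iteration, Anderson acceleration and constraint generation all fit this model.

Reporting the rows strengthens the lower bounds. For finite-precision data it also adds nothing to the values.

**Proposition 1 (Values determine rows).** *Suppose all costs and probabilities are multiples of $1/K$ for a known integer $K$. Then two exact evaluations of $\mathcal T$ determine, at every state, the cost and row of an action attaining $(\mathcal Tv)(s)$.*

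The span condition is a real restriction. Consider the path $s\to s-1$ on $\{0,\dots,n\}$, with unit costs and a free absorbing state $0$. After $k$ iterations from the constant BF, every BF of Fathi and Lee (2026) is constant on $\{s\ge k\}$. Since $V^*(s)=H(1-\gamma^s)$, their estimate has error at least $H(\gamma^k-\gamma^n)/2$. This is the standard span argument, and acceleration requires leaving that span.

## 3. Acceleration by Random Probes

The method takes backups at random perturbations of a value estimate, in order to discover actions before they become greedy. Throughout, $u$ is a vector of independent standard Cauchy variables, and $|\cdot|$ denotes the Euclidean norm on $\mathbb R^k$.

### 3.1. A Lower Bound for the Discovery Probability

**Lemma 1 (Cauchy small-ball bound).** *Let $w_z>0$ with $\sum_zw_z\le2$, let $X_z\in[-1,1]^k$, and let $\sum_zw_ze_z^2\le1$. There is an absolute constant $C$ such that, for $\delta\in(0,1]$,*
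$$\Pr\Big\{\Big|\sum_zw_z(u_z-e_z)X_z\Big|\le\delta\Big\}\ \ge\ \Big(\frac{\delta}{Ck^{12}}\Big)^k .$$

The target $e$ is bounded only in mean square. This is what allows a variance to appear in the next lemma.

**Lemma 2 (Discovery of an improving action).** *Let $q,p_1,\dots,p_k$ be probability vectors, let $\zeta\ge0$, and let $b_1,\dots,b_k\ge-\zeta$. Let $q^\top e=0$, $\delta\in(0,1]$, and $\kappa>0$ with*
$$\kappa\ge\Big(\sum_zq_ze_z^2\Big)^{1/2}+\delta\|e\|_\infty .$$
*Suppose $b_a+(p_a-q)^\top e\ge\rho$ for all $a$, where $\rho>200k^2(\delta\kappa+\zeta)$. Then, for an absolute constant $C_0\ge2$,*
$$\Pr\big\{b_a+\kappa(p_a-q)^\top u>0\ \text{ for all }a\big\}\ \ge\ \Big(\frac{\delta}{C_0k^{14}}\Big)^k .$$

In the application, $q$ is the row of an undiscovered optimal action and the $p_a$ are the known rows. If the undiscovered action can beat all known ones by a large margin, a random probe detects this with the stated probability.

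### 3.2. Learning Method

Let $\mathcal K_s$ be the set of actions returned so far at state $s$. Let $V_{\mathcal K}$ be the optimal value function of the MDP restricted to these actions. Computing it requires no backup. Set
$$Q=H^{(A-1)/(A+1)},\qquad \delta=C_0A^{14}H^{-1/(A+1)} .$$
If $\delta>1$, the method is ordinary value iteration. Otherwise it is Algorithm 1.

> **Algorithm 1 (Constraint generation with Cauchy probes).** The inputs are an accuracy $\epsilon$ and a failure probability $\alpha$.
>
> Take a backup at $0$ and set $\Delta=H$. While $\Delta>\epsilon$, run the following phase.
>
> 1. Put $n=\lceil\delta^{-2}\rceil$ and $V=V_{\mathcal K}$. Compute $W=\frac1n\sum_{i=0}^{n-1}\mathcal T^iV$.
> 2. For each $\kappa=2^i\delta\Delta$ with $1\le i\le\log_2(6/\delta)$, take backups at $\lceil AQ\ln(NAM/\alpha)\rceil$ independent vectors $W+(\kappa/\gamma)u$. Here $M$ is the number of phases times the number of scales.
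> 3. Repeat $\lceil2\cdot10^6A^5\delta^2H\rceil$ times: take a backup at the current $V_{\mathcal K}$.
> 4. Halve $\Delta$.
>
> Return $V_{\mathcal K}$ and an optimal policy of the restricted MDP.

**Theorem 1 (Accelerated convergence).** *Let $A\ge3$, $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. With probability at least $1-\alpha$, the method returns an $\epsilon$-optimal vector and an $\epsilon$-optimal policy after at most*
$$H^{1-2/(A+1)}\,\big(2\log_2(NH/(\epsilon\alpha))\big)^{C}$$
*backups, where $C$ is an absolute constant.*

The proof charges the progress of Step 3 to newly discovered actions. While the error exceeds $\Delta/2$, every backup exposes a total improvement of at least $\Delta/2$ along the optimal trajectory. That trajectory has $H$ discounted visits, and each state has fewer than $A$ actions left to discover. After Step 2, the average improvement per discovery is of order $\delta^2\Delta$. Step 3 therefore ends within order $\delta^2H$ backups, while Step 2 costs order $\delta^{-(A-1)}$.

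## 4. Limits of Acceleration

**Theorem 2 (Lower bound).** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $A\ge3$. Suppose an algorithm, on every MDP with $A$ actions and at most $(2H)^{30}$ states, returns an $(H/4)$-optimal vector with probability at least $2/3$. Then in the worst case it takes at least*
$$c\,H^{1-1/\lceil A/2\rceil}\big/\log^6H$$
*backups. The same holds for returning an $(H/4)$-optimal deterministic policy.*

The construction uses the following parameters, which are local to this section and its proofs:
$$\Lambda=\lceil\log_2H\rceil,\quad n=2^\Lambda,\quad j=\min\{\lfloor(A-1)/2\rfloor,\Lambda\},\quad Q=H^{j/(j+1)},\quad R=n^{12},$$
$$m=3j\Lambda(\Lambda+1),\quad \eta=\frac{H^{-1/(j+1)}}{48m\Lambda},\quad g=\Lambda+6,\quad L=\Big\lfloor\frac{\eta H}{600\Lambda g}\Big\rfloor .$$

### 4.1. Design of a Gate

Fix a *pool* of $n^{22}$ states. A *level-$l$ block* is the empirical distribution of $n^22^l$ independent uniform draws from the pool.

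A *gate* is a state with a designated *source* state and the following independent random data.

- For each $1\le i\le j$, $0\le l\le\Lambda$ and $1\le r\le3\Lambda$, it has two level-$l$ blocks $B_{ilr},B'_{ilr}$ and a coefficient $\xi_{ilr}$ uniform on $[-1,1]$.
- For each $i$, it has one further level-$0$ block $J_i$.

The gate *owns* the pool states drawn for its blocks $B$ and $B'$. Let $\bar B$ be the average of these $2m$ blocks, and define
$$q=\eta\,\mathbf 1_{\rm source}+(1-\eta)\bar B,\qquad d_i=\frac1{8m}\sum_{l,r}\xi_{ilr}(B_{ilr}-B'_{ilr}),$$
$$p_i^\pm=q\pm d_i+\eta\,(J_i-B_{i01}).$$
These are probability vectors, because each block has weight at least $1/(4m)$ in $q$ and loses at most $1/(8m)+\eta\le1/(4m)$.

The first $2j$ actions have the rows $p_i^\pm$. All other actions copy the first, except that in an *open* gate the last action has row $q$.

A vector $v$ *tests* the gate if $q^\top v<(p_i^\pm)^\top v$ for all $i$ and both signs. This depends only on the pool coordinates of $v$. A backup that does not test a gate returns the same answer there whether or not the gate is open.

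**Lemma 3 (Gates are rarely tested).** *For $H\ge16$, a fixed vector tests a random gate with probability at most $1/Q$.*

### 4.2. The Hard Instance

A *menu* for a list of states is the root of a balanced deterministic binary tree whose leaves are those states. The MDP is assembled as follows.

- There are *track* states $(\ell,x)$ for $0\le\ell\le L$ and $1\le x\le R$. Those with $\ell=0$ are absorbing, and $(0,1)$ is the *goal*.
- For each *stage* $\ell\ge1$ and each pair $(x,y)$, there is a *series* of $g$ gates. The first has source $(\ell-1,x)$, and each later gate has its predecessor as source.
- Track $(\ell,y)$ is a menu for the last gates of the $R$ series $(x,y)$ of stage $\ell$.
- Each pool state is a menu for the gates that own it, and is absorbing if there are none.
- A start state chooses between two menus, one for each half of the tracks $(L,\cdot)$.

Every cost is $1$, except at the goal, where it is $0$. Actions are duplicated where needed to reach $A$. For large $H$ there are at most $n^{25}$ gates, each has at most $n^4$ draws, and there are at most $n^{30}$ states.

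Finally, draw independent uniform permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,R\}$. The gates of series $(x,y)$ in stage $\ell$ are open exactly when $y=\pi_\ell(x)$. Put $x_0=1$ and $x_\ell=\pi_\ell(x_{\ell-1})$.

**Lemma 4 (Uniform bound on tests).** *For large $H$, with probability at least $1-1/n$ over the gate data, no vector tests more than $7gR^2/Q$ gates of any one stage.*

**Lemma 5 (Value separation).** *For large $H$, with probability at least $1-1/n$, the menu for the half containing $x_L$ has $V^*\le H/10$, and the other has $V^*\ge9H/10$.*

**Lemma 6 (Following permutations).** *Let $\theta=1/200$. A player has $T\le L/2$ rounds. In each round the player names pairs in every stage $\ell$ and learns which satisfy $y=\pi_\ell(x)$. At most $\theta^2R^2$ pairs are named per stage in total. Then the player identifies the half containing $x_L$ with probability at most $0.57$.*

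Theorem 2 follows by combining these lemmas.

### 4.3. Exact Optimality with Many Actions

Value iteration started at $(H/2)\mathbf 1$ has error at most $\gamma^TH/2$ after $T$ backups. With enough actions, even the constant is optimal.

**Theorem 3 (Exact optimality of value iteration).** *For every $T\ge1$ and every algorithm taking $T$ backups, there is a deterministic MDP with $8T^2+2$ states and $8T^2+2$ actions on which the output $\hat V$ satisfies $\|\hat V-V^*\|_\infty\ge\gamma^TH/2$ with probability at least $3/7$.*

### 4.4. Discussions

Theorems 1 and 2 give the table in Section 1 whenever $(2H)^{30}\le N\le H^{O(1)}$ and $H^{-O(1)}\le\epsilon\le H/4$. The exponent $30$ has not been optimized.

The results count backups, not running time. Algorithm 1 solves a restricted MDP between backups, and its constants are large. Proposition 1 turns it into a method that uses only values of $\mathcal T$, but this requires high-precision arithmetic. The lower bounds do not apply to methods that read the rows of non-greedy actions, as a full ALP solve does.

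## 5. Conclusion

The worst-case number of Bellman backups depends on the number of actions through its exponent. For odd $A$ it is $H^{1-2/(A+1)}$ up to logarithmic factors, and this rate is attained by probing with Cauchy vectors. For $A\ge\log_2H$, no method based on backups improves on value iteration by more than logarithmic factors.

Two questions remain open. The first is the exact exponent for even $A$. The second is whether the upper bound can be attained from values of $\mathcal T$ computed at moderate precision.

## Appendix A

*Proof of Proposition 1.* Number the states $0,\dots,N-1$ and put $f(z)=(K+1)^z$. Only finitely many pairs $(c,p)$ are possible. Hence one can compute $t>0$ such that every minimizer of $c+\gamma p^\top(v+tf)$, over any set of such pairs, also minimizes $c+\gamma p^\top v$ over that set.

For such a minimizer at $s$,
$$(\mathcal T(v+tf)-\mathcal Tv)(s)=t\gamma\,p^\top f .$$
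The base-$(K+1)$ digits of $Kp^\top f$ are the numbers $Kp(z)$. The cost is then $(\mathcal Tv)(s)-\gamma p^\top v$. $\square$

*Proof of Lemma 1.* Put $s_z=w_zu_z$, which has density $w_z/(\pi(w_z^2+s^2))$. Let $Y=\sum_zs_zX_z$, $y=\sum_zw_ze_zX_z$ and $\delta_1=\delta/(18k^4)$.

*Step 1 (normalization).* Let $\Sigma=\sum_zw_zX_zX_z^\top$. Let $\Pi$, of rank $r$, project onto its eigenspaces with eigenvalue at least $\delta_1^2$. Let $\Gamma$ be obtained from $\Sigma$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,\delta_1^2\}^{-1/2}$, and put $X'_z=\Gamma X_z$.

Then $\sum_zw_zX'_zX_z'^\top\preceq I$, with equality on the range of $\Pi$. By Cauchy–Schwarz, $|\Gamma y|\le1$. Define
$$m_z=(w_z^2+s_z^2)\,|X'_z|^2\,\mathbf 1\{|s_zX'_z|\le12k^3\}.$$
We have $m_z\le146k^6$ and $\sum_z\mathbb Em_z\le8k^3\sum_zw_z|X'_z|\le12k^4$.

For a set $Z$ of indices, let $Y_Z=\sum_{z\notin Z}s_zX_z$. Each coordinate of $\Gamma Y_Z$ is Cauchy with scale at most $\sqrt2$, so it exceeds $4k$ in absolute value with probability at most $1/(4k)$. Together with Markov's inequality, this shows that the event
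$$E_Z=\Big\{|\Gamma Y_Z|\le4k^2,\ \ \sum_{z\notin Z}m_z\le48k^4\Big\}$$
has probability at least $1/2$. If $r=0$, then $E_\emptyset$ implies $|Y-y|\le\delta$ and we are done. Assume $r\ge1$.

*Step 2 (well-spread tuples).* For a tuple $Z=(z_1,\dots,z_r)$, let $w_Z=\prod_iw_{z_i}$, and let $D_Z$ be the $r$-dimensional volume spanned by the vectors $\Pi X'_{z_i}$. Let $\ell_i$ be the distance of $\Pi X'_{z_i}$ from the span of the others.

By Cauchy–Binet, $\sum_Zw_ZD_Z^2=r!$. The corresponding sum over $(r-1)$-tuples also equals $r!$. Since $D_Z/\ell_i$ is the volume of the other vectors,
$$\sum_{Z:\,D_Z>0}w_ZD_Z^2\,\frac{|X'_{z_i}|^2}{\ell_i^2}\le k\,r!\,.$$
Call $Z$ *good* if $D_Z>0$ and $|X'_{z_i}|\le2k\ell_i$ for all $i$. By Markov's inequality,
$$\sum_{Z\text{ good}}w_ZD_Z^2\ge\tfrac34\,r!\,.\tag{1}$$

*Step 3 (steering with one tuple).* Fix a good $Z$, whose entries are necessarily distinct. Condition on the other variables, and suppose $E_Z$ holds.

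Let $\mathcal D$ be the set of $(s_{z_1},\dots,s_{z_r})$ for which $|\Pi(Y-y)|\le\delta_1$. Since $|X_z|\le\sqrt k$, Hadamard's inequality gives $\operatorname{vol}\mathcal D\ge(2\delta_1/k)^r$.

On $\mathcal D$ we have $|\sum_is_{z_i}\Pi X'_{z_i}|\le4k^2+2\le6k^2$. Thus $|s_{z_i}|\ell_i\le6k^2$, and so $|s_{z_i}X'_{z_i}|\le12k^3$. It follows that
$$|(I-\Pi)(Y-y)|\le\delta_1|\Gamma(Y-y)|\le\delta_1(4k^2+1+12k^4).$$
Hence the event $G=\{|Y-y|\le\delta,\ \sum_zm_z\le200k^7\}$ holds on $\mathcal D$.

On $\mathcal D$, the product of $m_{z_i}$ and the density of $s_{z_i}$ equals $w_{z_i}|X'_{z_i}|^2/\pi$. Using $\prod_i|X'_{z_i}|\ge D_Z$, we obtain
$$\mathbb E\Big[\mathbf 1_G\prod_im_{z_i}\Big]\ge\frac12\Big(\frac{2\delta_1}{\pi k}\Big)^rw_ZD_Z^2 .$$

*Step 4 (summation).* Summed over good tuples, the left side is at most $(200k^7)^r\Pr(G)$. By (1),
$$\Pr(G)\ge\frac38\Big(\frac{\delta_1}{100\pi k^8}\Big)^r .$$
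Since $1\le r\le k$, the claim follows. $\square$

*Proof of Lemma 2.* Put $D_a=p_a-q$ and $b'_a=b_a+\zeta\ge0$. For $\mu\in\mathbb R_+^k$, write $D_\mu=\sum_a\mu_aD_a$, and define $p_\mu$ and $b'_\mu$ in the same way.

*Step 1 (rescaling the actions).* The function
$$\varphi(\mu)=\sum_z\frac{D_\mu(z)^2}{q_z+|D_\mu(z)|},$$
with $0/0=0$, is convex and continuous. Splitting the sum $D_\mu^\top e$ according to whether $|D_\mu(z)|\le q_z$ gives
$$D_\mu^\top e\le\sqrt{2\varphi(\mu)}\Big(\sum_zq_ze_z^2\Big)^{1/2}+2\varphi(\mu)\|e\|_\infty .$$
Let $\mathcal B=\{\mu\ge0:\varphi(\mu)\le\delta^2,\ b'_\mu\le\delta\kappa\}$. Every $\mu\in\mathcal B$ satisfies $\rho\|\mu\|_1\le b'_\mu+D_\mu^\top e\le3\delta\kappa$. Hence $\mathcal B$ is compact and convex, and
$$0<t_a:=\max_{\mu\in\mathcal B}\mu_a\le3\delta\kappa/\rho\le\frac3{200k^2}.\tag{2}$$
Averaging the $k$ maximizers gives $\mu^\circ\in\mathcal B$ with $t/k\le\mu^\circ\le t$.

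Put $w=q+p_t$, which has total mass at most $2$. Write $\|D\|^2=\sum_zD(z)^2/w_z$, summing over the support of $w$. Since $q+|D_{\mu^\circ}|\le2w$, we have $\|D_{\mu^\circ}\|\le\sqrt2\,\delta$.

*Step 2 (no mixture is close to $q$).* We claim that for every probability vector $\lambda$, the vector $\mu=(t_a\lambda_a)_a$ satisfies
$$\|D_\mu\|+b'_\mu/\kappa\ge\frac{\delta}{32k^2}.\tag{3}$$
Suppose not. Let $\theta=1/(8k)$ and $\mu'=2k\mu+\theta\mu^\circ$. Then $b'_{\mu'}\le\delta\kappa$ and $\|D_{\mu'}\|\le2\theta\delta$.

By (2), $\|\mu'\|_1\le1$, so $p_{\mu'}\le q+|D_{\mu'}|$. Therefore
$$2(q+|D_{\mu'}|)\ge q+p_{\mu'}\ge(\theta/k)w,$$
and $\varphi(\mu')\le(2k/\theta)\|D_{\mu'}\|^2\le\delta^2$. Thus $\mu'\in\mathcal B$. But some $\lambda_a\ge1/k$, which gives $\mu'_a\ge2t_a$ and contradicts the definition of $t_a$.

*Step 3 (hitting the target).* By (3) and the minimax theorem, there is $e'$ with $\sum_zw_ze_z'^2\le1$ and
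$$t_a\big(D_a^\top e'+b'_a/\kappa\big)\ge\frac{\delta}{32k^2}\qquad\text{for all }a .$$
Apply Lemma 1 to $X_z=(t_aD_a(z)/w_z)_a\in[-1,1]^k$, with target $e'$ and radius $\delta/(64k^2)$. With probability at least $(\delta/(C_0k^{14}))^k$, every $a$ satisfies
$$b_a+\kappa D_a^\top u\ \ge\ \frac{\delta\kappa}{64k^2t_a}-\zeta\ \ge\ \frac{\rho}{192k^2}-\zeta\ >\ 0 .\qquad\square$$

*Proof of Theorem 1.* Suppose first that $\delta>1$. Then $H^{2/(A+1)}\le C_0^2A^{28}$, and also $H^{2/(A+1)}\le4$ when $A\ge\log_2H$. So $H/Q$ is polylogarithmic in $H$, and the $O(H\log(H/\epsilon))$ backups of value iteration meet the bound.

Now suppose $\delta\le1$. Then $A\le\log_2H$, $\delta^{-2}\le Q$ and $\delta^2H=C_0^2A^{28}Q$, so Algorithm 1 takes the stated number of backups. It remains to show that each phase preserves the invariant $V^*\le V_{\mathcal K}\le V^*+\Delta\mathbf 1$.

*Step 1 (the exploration event).* By a union bound, the following holds with probability at least $1-\alpha$. In every phase and at every scale and state, each action that a probe returns with probability at least $1/(AQ)$ is returned at least once.

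Assume this event. After the probes of a phase, at every scale and state $s$,
$$\Pr_u\{\text{a fresh probe returns an action outside }\mathcal K_s\}<1/Q.\tag{4}$$

*Step 2 (total variance).* Fix an optimal policy, with operator $\mathcal T_*$, transition matrix $P$ and rows $q_s$. Fix a state $s_0$, and let $x^\top=\mathbf 1_{s_0}^\top(I-\gamma P)^{-1}$. Then $x\ge0$, $x^\top\mathbf 1=H$, and for every $v$,
$$x^\top(v-\mathcal T_*v)=(v-V^*)(s_0).\tag{5}$$

For $V^*\le v\le V^*+\Delta\mathbf 1$, put $f=v-V^*$ and $r=v-\mathcal T_*v=f-\gamma Pf$. Let $\sigma_v(s)$ be the standard deviation of $f$ under $q_s$. Componentwise,
$$\gamma\sigma_v^2\le\gamma Pf^2-(f-r)^2\le\gamma Pf^2-f^2+2\Delta r^+ .$$
Since $x^\top(\gamma Pf^2-f^2)=-f(s_0)^2$ and $\gamma\ge1/2$,
$$x^\top\sigma_v^2\le4\Delta\,x^\top(v-\mathcal T_*v)^+ .\tag{6}$$

*Step 3 (the base point).* We have $V^*\le W\le V^*+\Delta\mathbf 1$. Concavity of $\mathcal T$ gives
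$$\mathcal TW\ge W-(V-\mathcal T^nV)/n\ge W-\delta^2\Delta\mathbf 1 .$$
Let $\zeta=\mathcal T_*W-\mathcal TW\ge0$. By (5), (6) and Cauchy–Schwarz,
$$x^\top\zeta\le\delta^2H\Delta,\qquad x^\top\sigma_W\le2\delta H\Delta .\tag{7}$$

*Step 4 (discoveries are small).* Let $V_1\ge\dots\ge V_T$ be the vectors used in Step 3 of the algorithm, and put $\rho_t=(V_t-\mathcal T_*V_t)^+$. We claim that
$$\rho_t\le400A^2\big(\delta\sigma_{V_t}+\delta\sigma_W+2\delta^2\Delta\mathbf 1+\zeta\big).\tag{8}$$

Fix $s$ with $\rho_t(s)>0$. Every currently known action $a$ has $(\mathcal T_aV_t)(s)\ge V_t(s)$. So the optimal action is not yet known, and $k=|\mathcal K_s|\le A-1$.

Put $b_a=(\mathcal T_aW-\mathcal T_*W)(s)\ge-\zeta(s)$, and let $e$ be $\gamma(V_t-W)$ minus its $q_s$-mean. Then
$$b_a+(p_{s,a}-q_s)^\top e=(\mathcal T_aV_t-\mathcal T_*V_t)(s)\ge\rho_t(s).$$
Also $\|e\|_\infty\le2\Delta$, and the standard deviation of $e$ under $q_s$ is at most $\sigma:=\sigma_{V_t}(s)+\sigma_W(s)\le\Delta$. Some scale $\kappa$ of the algorithm lies between $\sigma+2\delta\Delta$ and twice that number.

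If (8) failed at $s$, Lemma 2 would apply. With probability at least $(\delta/(C_0A^{14}))^{A-1}=1/Q$, the optimal action would then strictly beat every known action at $W+(\kappa/\gamma)u$. This contradicts (4).

*Step 5 (discoveries are few).* If $\rho_t(s)>0$, the backup at $V_t$ adds an action to $\mathcal K_s$. This happens fewer than $A$ times at each state.

Let $S=\sum_tx^\top\rho_t$. Sum (8), weighted by $x$, over the pairs $(t,s)$ with $\rho_t(s)>0$. Using (6), (7) and Cauchy–Schwarz,
$$S\le400A^2\Big(\delta\sqrt{AH}\,\sqrt{4\Delta S}+5A\delta^2H\Delta\Big).$$
Hence $S\le10^6A^5\delta^2H\Delta$. By (5) and monotonicity, $(V_T-V^*)(s_0)\le S/T\le\Delta/2$. Since $s_0$ was arbitrary, the invariant is preserved. $\square$

*Proof of Lemma 3.* Fix $v$ and $i$. Put $M_{lr}=(B_{ilr}-B'_{ilr})^\top v$ and $M=(J_i-B_{i01})^\top v$. A test requires
$$\Big|\sum_{l,r}\xi_{ilr}M_{lr}\Big|<8m\eta|M| .\tag{9}$$
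These events are independent over $i$. It suffices to bound the probability of (9) by $H^{-1/(j+1)}$.

Let $a\ge0$ be the least number with $\Pr\{|M_{l1}|>a\}\le1/4$ for all $l\le\Lambda$. The variable $M_{l1}$ is distributed as the average of $2^l$ independent copies $M^{(t)}$ of the symmetric variable $M$. Lévy's inequality (Ledoux and Talagrand 1991, Proposition 2.3) states that
$$\Pr\Big\{\max_t|M^{(t)}|>y\Big\}\le2\Pr\Big\{\Big|\sum_tM^{(t)}\Big|>y\Big\}.$$
At $y=2^la$ the right side is at most $1/2$. By independence,
$$\Pr\{|M|>2^la\}\le2^{-l},\qquad0\le l\le\Lambda .\tag{10}$$

If $a=0$, then (9) has probability at most $\Pr\{M\ne0\}\le1/H$.

If $a>0$, minimality of $a$ gives a level $l$ with $\Pr\{|M_{l1}|\ge a\}\ge1/4$. Except with probability $(3/4)^{3\Lambda}\le1/H$, some $|M_{lr}|\ge a$. Given such blocks, the corresponding uniform coefficient makes the probability of (9) at most $8m\eta|M|/a$. By (10),
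$$\Pr\{(9)\}\le\frac2H+8m\eta\,\mathbb E\Big[\frac{|M|}a\,\mathbf 1\{|M|\le2^\Lambda a\}\Big]\le\frac2H+8m\eta(1+2\Lambda)\le H^{-1/(j+1)} .\qquad\square$$

*Proof of Lemma 4.* A stage has $G=gR^2$ independent gates. Testing a gate means satisfying $2j$ strict homogeneous inequalities in $d=n^{22}$ variables.

If one vector tests a set of gates, then by scaling their inequalities can be satisfied with margin $1$. By the optimality conditions and Carathéodory's theorem, the minimum-norm solution of this system is also the minimum-norm solution of a subsystem of at most $d$ inequalities.

There are at most $(2jG+1)^d\le n^{25d}$ such subsystems. The solution of each, when it exists, depends on at most $d$ gates and is independent of the rest. By Lemma 3 and the Chernoff bound, it tests at least $6G/Q$ of the remaining gates with probability at most $2^{-6G/Q}\le2^{-6n^{23}}$.

A union bound over subsystems and the $L\le n$ stages gives failure probability at most $1/n$ for large $H$. Finally, $d+6G/Q\le7G/Q$. $\square$

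*Proof of Lemma 5.* Let $\tau$ be the hitting time of the goal. Then $V^*=H(1-\phi)$, where $\phi=\max_\pi\mathbb E_\pi\gamma^\tau$.

*Step 1 (the correct half).* Follow the tracks $x_L,\dots,x_0$ through the open series, always using the row $q$. After each transition into the pool, return to the current gate through the pool state's menu.

Each gate is visited $1/\eta$ times in expectation, and each visit together with a menu takes at most $27\Lambda$ steps. Hence
$$V^*\le\mathbb E\tau\le27\Lambda\,(1+L+Lg/\eta)\le H/10 .$$

*Step 2 (small overlaps).* Call a gate of stage $\ell$ *active* if it lies in a series $(x_{\ell-1},y)$ for some $y$. There are at most $nR$ active gates.

Fix any gate. Expose the draws of all other active gates, then its own draws for $B$ and $B'$, and finally its draws for $J$. Call one of its draws *repeated* if it equals an earlier exposed draw.

Each of its at most $n^4$ draws is repeated with conditional probability at most $2n^{-5}$. So it has $26$ or more repeated draws with probability at most $(2/n)^{26}/26!\le n^{-26}$. With probability at least $1-1/n$, no gate has that many.

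Assume this event. Each draw has mass at most $n^{-2}$ in any row. The repeated draws of a gate therefore have total mass at most $\omega:=25n^{-2}\le1/(20H)$.

*Step 3 (a supersolution).* Define $U$ as follows.

- $U=1$ at the tracks $(\ell,x_\ell)$ and at the open active gates.
- $U=\frac1{10}+2^{-i}$ at the $i$th gate of a closed active series, for $i<g$.
- $U=\frac1{10}$ at all other gates and all other absorbing states.
- At every remaining state, $U$ is the maximum over its successors.

In particular, $U=\frac1{10}$ at every track other than the $(\ell,x_\ell)$. We show that $U(s)\ge\gamma\,p_{s,a}^\top U$ for all $(s,a)$. This is immediate except at gates.

At a gate $s$, a non-repeated draw of $B$ or $B'$ is owned by no other active gate, so $U$ equals $U(s)$ there. A non-repeated draw of $J$ is owned by no active gate, so $U=\frac1{10}$ there. There are three cases.

- If $s$ is open and active, then $p_{s,a}^\top U\le1=U(s)$.
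- If $s$ is not active, its source has $U=\frac1{10}$, so $p_{s,a}^\top U\le U(s)+\omega$.
- If $s$ is the $i$th gate of a closed active series, every row puts mass $\eta$ on the source and mass $\eta$ on some block $J$. Thus
$$p_{s,a}^\top U-\tfrac1{10}\le\eta\,2^{1-i}+(1-2\eta)\big(U(s)-\tfrac1{10}\big)+\omega .$$
For $i<g$ this gives $p_{s,a}^\top U\le U(s)+\omega$. For $i=g$ it gives $p_{s,a}^\top U\le U(s)+2^{1-g}+\omega$.

In every case, $p_{s,a}^\top U\le U(s)+1/(10H)\le U(s)/\gamma$. Since $U\ge0$ and $U=1$ at the goal, it follows that $\phi\le U$. The menu for the wrong half has $U=\frac1{10}$, so its value is at least $9H/10$. $\square$

*Proof of Lemma 6.* We may assume the player is deterministic. Call the pairs $(x,\pi_\ell(x))$ the *links* of stage $\ell$.

*Step 1 (extra information).* After each round, also reveal the link of every row $x$ or column $y$ that contains at least $\theta R$ named pairs. This reveals at most $2\theta R$ links per stage in total. If more than $\theta R$ links of a stage have been discovered by naming, reveal the whole stage.

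Given the history, the permutations are independent. Each is uniform among those that contain its revealed links and avoid its named non-links.

*Step 2 (unrevealed links are nearly uniform).* Consider a stage that is not fully revealed, so that at most $3\theta R$ of its links are known. Take an unrevealed row $x$ and an unrevealed column $y$.

For any admissible $\pi$ with $\pi(x)=y$, there are at least $(1-5\theta)R$ unrevealed rows $x'$ such that exchanging the images of $x$ and $x'$ gives an admissible permutation. That permutation determines both $x'$ and $\pi$. Therefore
$$\Pr\{\pi_\ell(x)=y\mid\text{history}\}\le\frac1{(1-5\theta)R}.\tag{11}$$

By (11), at most $2\theta^2R$ links per stage are discovered by naming, in expectation. A stage is thus fully revealed with probability at most $2\theta$. The expected number of revealed links per stage is at most $5\theta R$.

*Step 3 (progress along the path).* At the start of a round, let $F$ be the first stage whose path link $(x_{F-1},x_F)$ is unrevealed. Call a path link *lucky* if it lies in a stage $\ell>F$ and is first revealed in this round.

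Given the history, the set of rows newly revealed in stage $\ell$ depends only on $\pi_\ell$. The row $x_{\ell-1}$ is independent of $\pi_\ell$. It is the image of $x_F$ under an independent permutation, so (11) bounds each of its point probabilities. Summing over rounds and stages, the expected number of lucky links is at most $5\theta L/(1-5\theta)$.

Each round reveals at most one path link that is not lucky. So the whole path is revealed only if at least $L/2$ links are lucky, which has probability at most $10\theta/(1-5\theta)$. Otherwise, by (11) and independence, either half contains $x_L$ with conditional probability at most $1/(2(1-5\theta))$. These two bounds sum to less than $0.57$. $\square$

*Proof of Theorem 2.* Give the algorithm all blocks and coefficients, and suppose it takes
$$T\le\min\{L/2,\ \theta^2Q/(7g)\}$$
backups, with $\theta$ as in Lemma 6.

A backup at $v$ can be simulated by naming, in each stage, the pairs whose series contains a gate tested by $v$. On the event of Lemma 4, which is independent of the permutations, at most $\theta^2R^2$ pairs are named per stage.

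On the event of Lemma 5, an $(H/4)$-optimal vector identifies the half containing $x_L$. So does the action of an $(H/4)$-optimal policy at the start state, because the wrong action loses at least $0.8\gamma H$. By Lemma 6, the success probability is at most $0.57+2/n<2/3$. The same bound therefore holds for some fixed MDP in the family.

Finally, $\eta H=Q/(48m\Lambda)$ and $m=O(\Lambda^3)$, so the permitted $T$ is of order at least $Q/\Lambda^6$. If $j=\lfloor(A-1)/2\rfloor$, then $Q=H^{1-1/\lceil A/2\rceil}$. If $j=\Lambda$, then $Q\ge H/2$. $\square$

*Proof of Theorem 3.* Let $n=8T^2$. The states are $0,1,\dots,n$ and a start state $s^\circ$. Draw distinct *chain* states $x_0,\dots,x_{T-1}$ uniformly from $\{1,\dots,n\}$. State $x_0$ is absorbing with cost $0$, and all other costs are $1$.

At every state other than $x_0$:

- Action $z\in\{0,\dots,n\}$ moves to $z$ if $z$ is not a chain state, and to $0$ otherwise.
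- Action $n+1$ moves $x_i$ to $x_{i-1}$, and moves every non-chain state to $0$.

In a second variant, action $n+1$ instead moves $s^\circ$ to $x_{T-1}$. The value $V^*(s^\circ)$ is $H$ in the first variant and $H(1-\gamma^T)$ in the second.

Fix the algorithm's randomness. Suppose its $t$th query $v$ is determined by $x_0,\dots,x_{t-2}$, as holds for $t=1$. Let $z_t$ be the lowest-indexed minimizer of $v$ over $\{0,\dots,n\}\setminus\{x_0,\dots,x_{t-2}\}$. Such a state belongs to the chain with probability at most $T/(n-T)$.

If it does not, the backup returns action $z_t$ at every state except $x_0$ and those $x_{i+1}$ with $v(x_i)<v(z_t)$. That inequality forces $i\le t-2$. So the answer is the same in both variants and is determined by $x_0,\dots,x_{t-1}$.

By induction, the two variants produce the same output with probability at least $1-T^2/(n-T)\ge6/7$. A common output has error at least $\gamma^TH/2$ in one of them. Averaging over the chain and the variant gives an MDP on which this error occurs with probability at least $3/7$. $\square$
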